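# How Small is Small? Square Roots of Stochastic Matrices and the Topology of the Space of Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $SF_r(M)$ be the space of rank-size stochastic factorisations of a stochastic matrix $M$ of rank $r$, up to relabelling. Mond, Smith and van Straten proved that a natural map $\theta:SF_r(M)\to O(r-1)/S_r$ is a homotopy-equivalence when $M$ is sufficiently "small". We determine exactly which matrices have this property. Say that a matrix is *derived* from $M$ if it equals $SMT$ for some non-negative matrices $S$ and $T$.

**Theorem 0.1** *For a stochastic matrix $M$ of rank $r\ge3$, the following are equivalent.*

1. *$\theta$ is a homotopy-equivalence.*
2. *$\theta$ is non-zero on integral homology in degree $\dim O(r-1)$.*
3. *$\operatorname{tr}\sqrt N\le 2$ for every $r\times r$ stochastic matrix $N$ which is derived from $M$ and has a principal square root.*
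4. *$SF_r(M')$ is connected for every stochastic matrix $M'$ of rank $r$ derived from $M$.*

We call such matrices *small*. Say that $M$ is *$\varepsilon$-flat*, where $0\le\varepsilon<1$, if $|M_{ij}-u_iv_j|\le\varepsilon u_iv_j$ for some non-negative numbers $u_i,v_j$.

**Theorem 0.2** *Let $\varepsilon_r$ be the supremum of the $\varepsilon$ for which all $\varepsilon$-flat stochastic matrices of rank $r$, of whatever size, are small. Then $\varepsilon_3=1/3$, and*
$$\varepsilon_r=(2+o(1))\,r^{-3/2}\qquad(r\to\infty).$$
*For each $\varepsilon>\varepsilon_r$ there is an $\varepsilon$-flat stochastic matrix of rank $r$ for which $SF_r$ is disconnected and has an isolated point.*

Key words: Stochastic matrices, hidden variables, matrix square roots, Poncelet's porism

## 1 Introduction

The question answered here comes from statistics, and the answer uses convex geometry, Perron–Frobenius theory and a little topology. Section 2 sets up the geometry and Section 3 proves Theorem 0.1. Section 4 gives two geometric ways of recognising smallness, and Section 5 proves Theorem 0.2.

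Let $X$ and $Y$ be discrete random variables, and put $M_{ij}=P\{Y=j\mid X=i\}$. This matrix is stochastic: it is non-negative, with row sums 1. A hidden variable with $r$ values, given which $X$ and $Y$ are independent, yields a factorisation $M=UB$ into stochastic matrices, where $U$ has $r$ columns. When $r=\operatorname{rank}M$, these factorisations, taken up to permutation of the hidden values, form the *space of explanations* $SF_r(M)$.

Mond, Smith and van Straten [8] identified this space with the space of simplices sandwiched between two polytopes. They showed that it can be disconnected. They also showed that it acquires the homotopy-type of $O(r-1)/S_r$ once the inner polytope has been shrunk far enough ([8], Theorem 0.1 and Proposition 3.3). The shrinking factor comes from Sard's theorem, depends on both polytopes, and is not estimated. We ask for which matrices their conclusion holds.

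The answer includes an all-or-nothing principle. As soon as the explanations carry a non-zero multiple of the fundamental class of $O(r-1)/S_r$, they have no additional components, homology or homotopy.

### 1.1 Earlier work

For $r=3$, the Morse theory of [8], §4, shows that the space is either a circle, up to homotopy, or a union of contractible components. This is the planar precursor of the equivalence of (1) and (2). Kubjas, Robeva and Sturmfels [7] later described the matrices of non-negative rank at most 3 by inequalities. Krone and Kubjas [6] studied isolated factorisations in all ranks by means of rigidity theory. Shitov [10] proved that spaces of non-negative factorisations, with no restriction on size, are as complicated as arbitrary bounded semi-algebraic sets. We know of no earlier characterisation of smallness in general rank, and no earlier sharp threshold for connectedness.

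The first-order calculation in Lemma 3.3 is of a familiar kind. It extends the Cevian configurations of [8], Remark 4.4. It is also related to the dual cones of [6], §3, and to the John-type decompositions of Grundbacher and Kobos [2]. What we add is that the *square* of the matrix of Lagrange multipliers is derived from $M$, and that the spectrum of this square gives a global topological obstruction.

### 1.2 What does the criterion mean for statisticians?

A derived matrix is obtained by reweighting and randomly pooling the categories of the observed variables. If $M$ is small, any two of its explanations are joined by a path of explanations, and this remains true after all such processing that preserves the rank. If $M$ is not small, some processed table has a locally identifiable explanation which is not the only one. Theorem 0.2 says how weak the dependence between $X$ and $Y$ can be in a table of this second kind.

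## 2 Sandwiched Simplices and Test Matrices

Throughout, $r\ge3$, $n=r-1$ and $d=n(n-1)/2$. We write $\mathbf 1$ and $J$ for the vector and the square matrix of ones, and $\rho(N)$ for the spectral radius of $N$. A matrix is *positive* if all its entries are.

A real matrix $N$ *has a principal square root* if it has no eigenvalue in $(-\infty,0]$. It then has a unique square root $\sqrt N$ with spectrum in the open right half-plane, and this root is real ([4], Theorem 1.29). The condition is open, and $\operatorname{tr}\sqrt N$ is continuous where it holds.

Given $M$, rescale its non-zero columns to have sum 1, and let $V$ be their convex hull. Let $W$ be the set of probability vectors in the column space of $M$. Then $V\subset W$ are $n$-dimensional polytopes. Let $\tilde{\boldsymbol\Delta}_{V,W}$ be the space of ordered $n$-simplices $\Delta$ with $V\subset\Delta\subset W$, and let $\boldsymbol\Delta_{V,W}$ be its quotient by $S_r$.

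**Theorem 2.1** ([8], 2.4 and 2.5) *$SF_r(M)$ is homeomorphic to $\boldsymbol\Delta_{V,W}$.*

We identify the affine span of $W$ with $\mathbb R^n$, so that $0\in\operatorname{int}V$. Statements which do not mention $M$ will apply to any such pair of polytopes.

Let $\tilde\Sigma$ be the manifold of ordered $n$-simplices with $0$ in their interior, and put $\Sigma=\tilde\Sigma/S_r$. The vertices of a simplex $\Delta$ are denoted by $x_1,\dots,x_r$, and its barycentric coordinate functions by $\beta_1,\dots,\beta_r$. Put $H=\mathbf 1^\perp\subset\mathbb R^r$, and define a linear isomorphism
$$g_\Delta:H\to\mathbb R^n,\qquad g_\Delta(z)=\sum_i z_ix_i .$$
Regard $O(n)$ as the space of linear isometries $H\to\mathbb R^n$, and let $\tilde\theta(\Delta)\in O(n)$ be the orthogonal factor in the polar decomposition of $g_\Delta$. The group $S_r$ acts freely on $\tilde\Sigma$ and on $O(n)$, and $\tilde\theta$ is equivariant. It therefore induces a map $\theta:\Sigma\to O(n)/S_r$, whose restriction to $\boldsymbol\Delta_{V,W}$ is the map of Theorem 0.1. The target is a closed, connected, orientable $d$-manifold, namely $SO(n)/A_r$.

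**Lemma 2.2** (*cf.* [8], 3.2) *The map $\theta:\Sigma\to O(n)/S_r$ is a homotopy-equivalence.*

**Proof** The map $\Delta\mapsto(g_\Delta,\beta(0))$ identifies $\tilde\Sigma$ with the product of the space of isomorphisms $H\to\mathbb R^n$ and an open simplex. Move $\beta(0)$ linearly to the barycentre, and the positive definite factor of $g_\Delta$ linearly to the identity. Both deformations are equivariant. □

So condition (1) says that the inclusion $\boldsymbol\Delta_{V,W}\subset\Sigma$ is a homotopy-equivalence. When this holds we call the pair $(V,W)$ small.

To translate condition (3), define a *test matrix* to be a matrix of the form
$$N_{ij}=w_j\,\alpha_i(b_j),$$
where $w_j>0$, $b_j\in\operatorname{int}V$, and the $\alpha_i$ are affine functions strictly positive on $W$. Put
$$\tau(V,W)=\sup\frac{\operatorname{tr}\sqrt N}{\sqrt{\rho(N)}},$$
the supremum being over all $r\times r$ test matrices with a principal square root. It is enough to use stochastic test matrices. Indeed, if $D$ is the diagonal matrix formed from the Perron vector of $N$, then $D^{-1}ND/\rho(N)$ is a stochastic test matrix giving the same ratio.

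**Lemma 2.3** *The test matrices are exactly the products $SMT$ with $S$ and $T$ positive. Condition (3) holds if and only if $\tau(V,W)\le2$.*

**Proof** The positive multiples of points of $\operatorname{int}V$ are the strictly positive combinations of the columns of $M$. By Farkas' lemma, an affine function which is non-negative on $W$ is a non-negative combination of the coordinates of the probability vectors in $W$. These coordinates sum to 1. Subtracting a small constant therefore shows that the strictly positive affine functions are the strictly positive combinations. This proves the first assertion.

Thus stochastic test matrices are derived from $M$, and every derived matrix is a limit of test matrices. The second assertion follows by continuity. □

## 3 The Criterion for Smallness

Let $\Delta$ be any $n$-simplex in $\mathbb R^n$. Given a real $r\times r$ matrix $C$, we read its rows as affine functions and its columns as weighted points:
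$$\alpha_i=\sum_jC_{ij}\beta_j,\qquad w_j=\sum_iC_{ij},\qquad w_jb_j=\sum_iC_{ij}x_i. \tag{3.a}$$
Call $C$ *admissible* for $\Delta$ if all $w_j>0$, all $b_j\in\operatorname{int}V$, and all $\alpha_i>0$ on $W$. This is an open condition on $C$. Since $w_j\beta_k(b_j)=C_{kj}$, we have
$$w_j\alpha_i(b_j)=(C^2)_{ij}.$$
So *the square of an admissible matrix is a test matrix*.

**Definition 3.1** A *Cevian configuration* for $(V,W)$ is a simplex together with an admissible matrix whose diagonal entries are zero and whose other entries are positive.

In such a configuration each vertex $x_i$ lies on a hyperplane $\{\alpha_i=0\}$ missing $W$, and each facet contains a point $b_j$ interior to $V$. The simplex fails to be sandwiched at every vertex and every facet.

**Proposition 3.2** *If there is a Cevian configuration, then $\tau(V,W)>2$.*

**Proof** As $r\ge3$, the matrix $C$ is primitive, so its Perron root $\rho$ strictly exceeds the moduli of its other eigenvalues. For all sufficiently small $\delta>0$, the matrix $C'=C-\delta I$ is admissible, has no eigenvalue on the imaginary axis, and has dominant eigenvalue $c_1=\rho-\delta$. Let $c_2,\dots,c_r$ be its other eigenvalues. The test matrix $N=C'^2$ has a principal square root, and $\rho(N)=c_1^2$. Since $\operatorname{tr}C'=-r\delta$,
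$$\operatorname{tr}\sqrt N=\sum_k|\operatorname{Re}c_k|\ \ge\ c_1-\sum_{k\ge2}\operatorname{Re}c_k=2c_1+r\delta .\qquad\square$$

### Retracting onto the sandwiched simplices

For $\Delta\in\tilde\Sigma$ write
$$\beta_j(z)=\pi_j(1-y_j\cdot z),\qquad \pi_j>0.$$
The vectors $y_j$ depend smoothly on $\Delta$. The simplex is sandwiched exactly when all $x_i$ lie in $W$ and all $y_j$ lie in the polar polytope $V^\circ$.

Fix $t>1$. For vertices $u$ of $W^\circ$ and $v$ of $V$, put
$$\varphi_u(x)=u\cdot x+\eta|x|^2,\qquad \psi_v(y)=v\cdot y+\eta|y|^2 .$$
Here $\eta>0$ is chosen so small that all $\varphi_u<t$ on $W$ and all $\psi_v<t$ on $V^\circ$. Define an $S_r$-invariant function on $\tilde\Sigma$ by
$$f(\Delta)=\max_{i,j,u,v}\{\varphi_u(x_i),\ \psi_v(y_j)\}.$$
Then
$$\tilde{\boldsymbol\Delta}_{V,W}\subset\{f\le t\}\subset\tilde{\boldsymbol\Delta}_{V/t,\,tW}. \tag{3.b}$$
The sublevel sets of $f$ are compact. Indeed, on each of them the $x_i$ are bounded, and the bound on the $y_j$ forces $\Delta$ to contain a fixed ball about $0$. Call one of the functions $\varphi_u(x_i)$, $\psi_v(y_j)$ *active* at $\Delta$ if it attains the maximum there.

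**Lemma 3.3** *Suppose there is no Cevian configuration. If $f(\Delta)\ge t$, there is a tangent vector at $\Delta$ along which every active function has negative derivative.*

**Proof** Suppose not. Then $0$ lies in the convex hull of the active differentials. So there are multipliers $\mu_{iu},\nu_{jv}\ge0$, not all zero and vanishing for inactive functions, such that
$$\sum_i a_i\cdot\dot x_i+\sum_jq_j\cdot\dot y_j=0 \tag{3.c}$$
for every variation of $\Delta$, where
$$a_i=\sum_u\mu_{iu}\nabla\varphi_u(x_i),\qquad q_j=\sum_v\nu_{jv}\nabla\psi_v(y_j).$$
Call vertex $i$ *loaded* if some $\mu_{iu}>0$, and facet $j$ *loaded* if some $\nu_{jv}>0$.

*Step 1: Signs.* If $\varphi$ is strictly convex, $z\ne x$ and $\varphi(z)\le\varphi(x)$, then $\nabla\varphi(x)\cdot(x-z)>0$. Put $\alpha_i(z)=a_i\cdot(x_i-z)$. If vertex $i$ is loaded, it follows that $\alpha_i$ is positive on $W$ and at every $x_k$ with $k\neq i$. Otherwise $\alpha_i=0$.

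Similarly, if facet $j$ is loaded, then $q_j\cdot(y_j-y)>0$ for $y\in V^\circ$ and for $y=y_k$, $k\ne j$. Taking $y=0$ gives $m_j:=q_j\cdot y_j>0$. The point $b_j=q_j/m_j$ satisfies $y_j\cdot b_j=1$, and $y\cdot b_j<1$ for all the $y$ just listed. Hence
$$b_j\in\operatorname{int}V,\qquad\beta_j(b_j)=0,\qquad\beta_k(b_j)>0\quad(k\ne j).$$

*Step 2: Equilibrium.* For $i\ne j$ we have $y_j\cdot x_i=1$, and so $\dot y_j\cdot x_i=-y_j\cdot\dot x_i$. For a loaded facet this gives
$$q_j\cdot\dot y_j=-m_j\sum_{i\ne j}\beta_i(b_j)\,y_j\cdot\dot x_i .$$
The $\dot x_i$ are arbitrary, so (3.c) yields $a_i=\sum_j m_j\beta_i(b_j)y_j$, summed over loaded facets $j\ne i$. Also $y_j\cdot(x_i-z)=\beta_j(z)/\pi_j$ for $j\ne i$. Therefore $\alpha_i=\sum_jC_{ij}\beta_j$, where
$$C_{ij}=m_j\beta_i(b_j)/\pi_j$$
if facet $j$ is loaded, and $C_{ij}=0$ otherwise. In particular $C_{ii}=0$ and $C_{ij}=\alpha_i(x_j)$.

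*Step 3: Everything is loaded.* Let $i\ne j$. By Step 1 and the two formulae for $C_{ij}$,
$$\text{vertex $i$ is loaded}\iff C_{ij}>0\iff\text{facet $j$ is loaded}.$$
Something is loaded and $r\ge3$, so every vertex and facet is loaded. The $\alpha_i$ and $b_j$ are now those associated with $C$ by (3.a), with $w_j=m_j/\pi_j$. Thus $(\Delta,C)$ is a Cevian configuration, a contradiction. □

**Proposition 3.4** *If there is no Cevian configuration, then $\boldsymbol\Delta_{V,W}$ is a strong deformation retract of $\Sigma$.*

**Proof** *Step 1.* Fix $t>1$. At each point of $\{f\ge t\}$, Lemma 3.3 gives a vector along which all active functions have derivative less than $-1$. The same vector works nearby, since inactive functions remain inactive. A partition of unity, followed by averaging over $S_r$, gives a smooth equivariant vector field on $\tilde\Sigma$ with this property throughout $\{f\ge t\}$.

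Along a trajectory, $f$ has right derivative less than $-1$ whenever $f\ge t$. Since the sublevel sets are compact, every trajectory starting in $\{f\ge t\}$ reaches $\{f=t\}$ in finite time. It then enters $\{f<t\}$ immediately, so the arrival time is continuous. Hence $K_t=\{f\le t\}/S_r$ is a strong deformation retract of $\Sigma$.

*Step 2.* Write $K=\boldsymbol\Delta_{V,W}$. The compact sets $\boldsymbol\Delta_{V/t,tW}$ decrease to $K$ as $t\downarrow1$. By (3.b), $K$ is non-empty, and each neighbourhood of $K$ contains some $K_t$.

The space $K$ is compact and locally homeomorphic to a semi-algebraic set, hence locally contractible. It is therefore a retract of a neighbourhood in the manifold $\Sigma$ ([3], Theorem A.7). For $t$ near 1, this retraction is defined on $K_t$ and moves points so little that short geodesics join it to the inclusion $K_t\subset\Sigma$. This homotopy fixes $K$. Follow the deformation of Step 1 by it. □

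### The obstruction

The converse rests on the fact that a stochastic matrix has non-negative trace.

**Proposition 3.5** *If $\tau(V,W)>2$, then $\theta_*:H_d(\boldsymbol\Delta_{V,W})\to H_d(O(n)/S_r)$ is zero.*

**Proof** Choose a stochastic test matrix $N_{ij}=w_j\alpha_i(b_j)$ with $\operatorname{tr}\sqrt N>2$. Rescale the $w_j$ and $\alpha_i$ so that $\sum w_j=1$, and put $p=\sum w_jb_j$. Then $p\in\operatorname{int}V$ and $\alpha_i(p)=1$ for all $i$.

An $r\times r$ stochastic matrix $A$ induces an operator $\bar A$ on $F=\mathbb R^r/\mathbb R\mathbf 1$, with $\operatorname{tr}\bar A=\operatorname{tr}A-1\ge-1$. Let $R$ be the principal square root of $\bar N$. Then $\operatorname{tr}R>1$.

*Step 1: Each sandwiched simplex factorises $N$.* For $\Delta\in\tilde{\boldsymbol\Delta}_{V,W}$ put $\gamma_k=\beta_k(p)>0$, and
$$A_{ik}=\gamma_k\alpha_i(x_k),\qquad B_{kj}=w_j\beta_k(b_j)/\gamma_k .$$
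Both matrices are stochastic, and $AB=N$. So $P=-\bar A$ and $Q=-\bar B$ satisfy
$$PQ=R^2,\qquad \operatorname{tr}P\le1,\qquad\operatorname{tr}Q\le1. \tag{3.d}$$
Define a continuous map $\Phi:\tilde{\boldsymbol\Delta}_{V,W}\to GL(F)$ by $\Phi(\Delta)=QR^{-1}$.

*Step 2: $\Phi$ is never positive definite.* Starting from any inner product on $F$, form the Lyapunov inner product
$$\langle z,z'\rangle=\int_0^\infty e^{-sR}z\cdot e^{-sR}z'\,ds .$$
It satisfies $2\langle Rz,z\rangle=z\cdot z$, so $R+R^*$ is positive definite with respect to it.

Suppose that $\Phi(\Delta)=G$ is self-adjoint and positive definite. Then $Q=GR$ and $P=RG^{-1}$. As $G+G^{-1}-2I$ is positive semidefinite,
$$\operatorname{tr}P+\operatorname{tr}Q=2\operatorname{tr}R+\tfrac12\operatorname{tr}\big((R+R^*)(G+G^{-1}-2I)\big)>2 .$$
This contradicts (3.d). So the orthogonal polar factor of $\Phi$ is a map $\Psi:\tilde{\boldsymbol\Delta}_{V,W}\to O(F)$ which omits the identity.

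*Step 3: Comparison with $\tilde\theta$.* For any positive probability vector $\gamma$, the formula $L_\gamma z=\operatorname{diag}(\gamma)z-(\gamma\cdot z)\gamma$ defines an isomorphism $F\to H$. With $\gamma$ as in Step 1,
$$g_\Delta L_\gamma\bar Bz=\sum_k\gamma_k(Bz)_k(x_k-p)=\sum_jw_jz_j(b_j-p)=:\Gamma z .$$
The map $\Gamma$ is independent of $\Delta$. It is invertible, since the invertibility of $N$ makes the $b_j$ affinely independent. Thus
$$\Phi(\Delta)=-L_\gamma^{-1}g_\Delta^{-1}\Gamma R^{-1}.$$
Deform $\gamma$ linearly to $w$, and $g_\Delta$ to $\tilde\theta(\Delta)$. This shows that $\Psi$ is homotopic to $h\circ\tilde\theta$ for a fixed homotopy-equivalence $h:O(n)\to O(F)$.

*Step 4: Homology.* Suppose that $\theta_*(c)$ is $k$ times the fundamental class, and let $\tilde c\in H_d(\tilde{\boldsymbol\Delta}_{V,W})$ be the transfer of $c$. By naturality of the transfer, $\tilde\theta_*(\tilde c)$ has coefficient $\pm k$ on each of the two components of $O(n)$. By Step 3, the same is true of $\Psi_*(\tilde c)$ on $O(F)$. But $\Psi$ omits a point of one component, and a closed connected $d$-manifold minus a point has $H_d=0$. Hence $k=0$. □

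### Isolated explanations

The next construction produces a factorisation which is infinitesimally rigid in the sense of [6].

**Proposition 3.6** *If there is a Cevian configuration, then some stochastic matrix $M'$ of rank $r$, derived from $M$, has $SF_r(M')$ disconnected and with an isolated point.*

**Proof** After perturbing the off-diagonal entries of $C$, we may assume that $C$ is invertible. Let $c_i$ be its $i$-th row, and let $A$ be the matrix with the $2r(r-1)$ rows $c_i\pm\delta e_k$, $k\ne i$. It has rank $r$. For small $\delta>0$ it is non-negative, and the functions $\alpha_i\pm\delta\beta_k$ are positive on $W$. So $AC$ is a test matrix. Choose a positive diagonal matrix $D$ making $M'=DAC$ stochastic. By Lemma 2.3, $M'$ is derived from $M$.

Every rank-size factorisation of $M'$ is $(DAG,\,G^{-1}C)$ for a unique invertible $G$, which depends continuously on the factorisation. The choices $G_0=\operatorname{diag}(C\mathbf 1)$ and $G=C$ both give stochastic factorisations. They are not relabellings of one another, since $G_0^{-1}C$ is not a permutation matrix.

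It remains to show that the first is isolated. Let $G$ be near $G_0$ and give a stochastic factorisation. Write $G=(I+X)G'$, with $G'$ positive diagonal and $X$ small with zero diagonal. From $A(I+X)\ge0$ we get $(CX)_{ii}\ge\delta|X_{ki}|$ for all $k\ne i$. Hence
$$\operatorname{tr}(CX)\ge\delta\|X\|,\qquad\text{where }\|X\|=\max_{k,i}|X_{ki}|.$$
From $(I+X)^{-1}C\ge0$ and $\operatorname{tr}C=0$ we get
$$0\le\operatorname{tr}\big((I+X)^{-1}C\big)=-\operatorname{tr}(CX)+O(\|X\|^2).$$
So $X=0$, and the row sums then force $G=G_0$. □

**Proof of Theorem 0.1** Clearly (1) implies (2). By 3.5 and 2.3, (2) implies (3). By 2.3 and 3.2, (3) excludes Cevian configurations, and by 3.4 and 2.2 their absence implies (1).

Condition (3) passes from $M$ to every stochastic matrix $M'$ of rank $r$ derived from it. It therefore implies (1) for each such $M'$, and hence (4). Finally, (4) excludes Cevian configurations, by 3.6. □

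**Remark 3.7** For any pair of polytopes, the proof shows that (1), (2), the inequality $\tau(V,W)\le2$ and the absence of Cevian configurations are equivalent. In particular, a small pair remains small if $V$ is made smaller or $W$ larger. The best shrinking factor in [8], Proposition 3.3, is $\sup\{t:tV\subset W,\ \tau(tV,W)\le2\}$.

## 4 Rotating Simplices and Nested Ellipsoids

Condition (2) can be verified by exhibiting a single family of simplices.

**Corollary 4.1** *Suppose there is a simplex $\Delta_0$ each of whose rotations can be translated and dilated so as to lie between $V$ and $W$. Then $(V,W)$ is small.*

**Proof** Let $Z$ be the set of triples $(O,\lambda,c)\in SO(n)\times\mathbb R_{>0}\times\mathbb R^n$ with $V\subset\lambda O\Delta_0+c\subset W$. It is compact and semi-algebraic. The fibres of $Z\to SO(n)$ are non-empty. They are convex, because a Minkowski average of sets lying between $V$ and $W$ again lies between them. By the Vietoris–Begle theorem ([11], 6.9.15), the projection is an isomorphism on integral cohomology, and hence on homology.

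Since $\tilde\theta(\lambda O\Delta_0+c)=O\tilde\theta(\Delta_0)$, the composite $Z\to\boldsymbol\Delta_{V,W}\to O(n)/S_r$ is this projection followed by a finite covering. So (2) holds. □

Gibson, Saldanha and Tomei [1] proved a higher-dimensional Poncelet theorem. Take the unit sphere and its image under a positive definite matrix of trace 1. Then the labelled simplices inscribed in the first and circumscribed about the second are parametrised by $O(n)$. Condition (3) shows that this homotopy-type persists however much extra room the simplices are given.

**Theorem 4.2** *Suppose there are solid ellipsoids $E_1,E_2$, not necessarily concentric, and a simplex $\Delta$, with*
$$V\subset E_1\subset\Delta\subset E_2\subset W .$$
*Then $(V,W)$ is small.*

**Proof** Write $\hat z=(1,z)$, and regard affine functions as linear forms on $\mathbb R^r$. Let $N$ be an $r\times r$ stochastic test matrix, with $w$ and $p$ normalised as in 3.5. The operator $T=\sum_jw_j\hat b_j\otimes\alpha_j$ has the same spectrum as $N$, and fixes $\hat p$.

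The linear automorphisms of the Lorentz cone $\{(z^0,z'):|z'|\le z^0\}$ act transitively on its interior. So for $s=1,2$ there are linear coordinates in which the cone over $E_s$ is the Lorentz cone and $\hat p=(1,0)$. They give two Euclidean structures $F_1,F_2$ on $\mathbb R^r/\mathbb R\hat p$.

Consider an operator $\sum z_j\otimes\ell_j$ fixing $\hat p$, where each $z_j$ is in the cone over $E_s$ and each $\ell_j$ is non-negative on $E_{s'}$. In the respective coordinates $|z_j'|\le z_j^0$ and $|\ell_j'|\le\ell_j^0$. The induced map $F_{s'}\to F_s$ is $\sum z_j'\otimes\ell_j'$. The sum of its singular values is therefore at most $\sum z_j^0\ell_j^0=1$.

Apply this to $T$, inducing $X:F_2\to F_1$, and to the identity $\sum\hat x_i\otimes\beta_i$, inducing $Y:F_1\to F_2$. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $YX$ are the eigenvalues of $N$ other than its Perron root. The singular value inequalities of Weyl and Horn ([5], §3.3), followed by Cauchy–Schwarz, give
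$$\sum|\lambda_k|^{1/2}\le\sum\sigma_k(YX)^{1/2}\le\sum\big(\sigma_k(Y)\sigma_k(X)\big)^{1/2}\le1 .$$
Hence $\tau(V,W)\le2$. □

**Example 4.3** *The symmetric channel $M_t=tI+(1-t)J/r$, $0<t\le1$, is small if and only if $t\le1/n^2$.* The condition is necessary because $\operatorname{tr}\sqrt{M_t}=1+n\sqrt t$. For sufficiency, scale $W$ to be a regular simplex of inradius 1. Then $V=tW$ has circumradius $nt\le 1/n$. A regular simplex fits between the concentric balls of radii $1/n$ and 1, so 4.2 applies.

## 5 Matrices Close to Rank One

Flatness means that $(1-\varepsilon)uv^t\le M\le(1+\varepsilon)uv^t$ entrywise, so it is inherited by derived matrices.

**Proposition 5.1** *An $\varepsilon$-flat stochastic matrix of rank $r$ is small if*
$$\varepsilon\le\frac{2}{n^{3/2}+2n+2}.$$

**Proof** Let $N$ be an $r\times r$ stochastic test matrix with a principal square root, and with eigenvalues $1,\lambda_1,\dots,\lambda_n$. It is $\varepsilon$-flat, say with vectors $u,v$. Then $1=\rho(N)\ge(1-\varepsilon)\,u\cdot v$ and $\operatorname{tr}N\le(1+\varepsilon)\,u\cdot v$. So
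$$\sum\lambda_k\le\frac{2\varepsilon}{1-\varepsilon}. \tag{5.a}$$

Let $\pi$ be the stationary distribution of $N$. The array $p_{ij}=\pi_iN_{ij}$ has both margins equal to $\pi$. After replacing $u_i$ by $\pi_iu_i$, flatness gives
$$p_{ij}^2\le2p_{ij}u_iv_j-(1-\varepsilon^2)u_i^2v_j^2 .$$
Put $\zeta=(\sum u_i^2/\pi_i)^{1/2}(\sum v_j^2/\pi_j)^{1/2}$. Cauchy–Schwarz with weights $p_{ij}$ gives $\sum p_{ij}u_iv_j/(\pi_i\pi_j)\le\zeta$. The matrix $(p_{ij}/\sqrt{\pi_i\pi_j})$ is similar to $N$, so by Schur's inequality
$$1+\sum|\lambda_k|^2\le\sum\frac{p_{ij}^2}{\pi_i\pi_j}\le2\zeta-(1-\varepsilon^2)\zeta^2\le\frac1{1-\varepsilon^2}.$$
Consequently
$$\sum|\lambda_k|\le\frac{\sqrt n\,\varepsilon}{\sqrt{1-\varepsilon^2}}\le\frac{\sqrt n\,\varepsilon}{1-\varepsilon}. \tag{5.b}$$

Finally, $(\operatorname{Re}\sqrt\lambda)^2=(|\lambda|+\operatorname{Re}\lambda)/2$. By (5.a) and (5.b),
$$(\operatorname{tr}\sqrt N-1)^2\le\frac n2\sum\big(|\lambda_k|+\operatorname{Re}\lambda_k\big)\le\frac{n(\sqrt n+2)\,\varepsilon}{2(1-\varepsilon)}\le1 .\qquad\square$$

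The symmetric channel ceases to be small only when $\varepsilon$ is of order $1/r$. The asymptotically extremal examples come instead from Paley's skew-symmetric matrices [9].

**Proposition 5.2** *Let $q\le r$ be a prime with $q\equiv3\pmod4$, and let $2\sqrt q/(q-1)^2<\varepsilon<1$. Then some $\varepsilon$-flat stochastic matrix of rank $r$ is not small.*

**Proof** Let $K$ be the $q\times q$ matrix of Legendre symbols $K_{ij}=\big(\frac{j-i}{q}\big)$. It is skew-symmetric, with $K\mathbf 1=0$ and $K^2=J-qI$. Choose $\varepsilon'$ strictly between $2\sqrt q/(q-1)^2$ and $\varepsilon$. The stochastic matrix $N=(J+\varepsilon'K)/q$ is $\varepsilon'$-flat, and its eigenvalues other than 1 are $\pm i\varepsilon'/\sqrt q$. Thus
$$\operatorname{tr}\sqrt N=1+(q-1)\Big(\frac{\varepsilon'}{2\sqrt q}\Big)^{1/2}>2 .$$

Split the last state into $r-q+1$ copies, repeating its row and sharing its column equally. The resulting positive stochastic matrix $N'$ is $\varepsilon'$-flat, and its spectrum is that of $N$ together with $r-q$ zeros. For small $\delta>0$, the matrix $M=(1-\delta)N'+\delta I$ is $\varepsilon$-flat, has its spectrum in the open right half-plane, and satisfies $\operatorname{tr}\sqrt M>2$. It has rank $r$ and violates (3). □

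**Proposition 5.3** $\varepsilon_3=1/3$.

**Proof** For $r=3$, the matrix $M_t$ is $3t/(2+t)$-flat, and by 4.3 it is not small when $t>1/4$. So $\varepsilon_3\le1/3$.

Conversely, suppose that a $1/3$-flat matrix of rank 3 has a Cevian configuration $(\Delta,C)$. By flatness, every $3\times3$ test matrix satisfies
$$N_{11}N_{22}N_{33}\le8N_{12}N_{23}N_{31},\qquad N_{11}N_{22}N_{33}\le8N_{21}N_{32}N_{13}.$$
We have $\det C=C_{12}C_{23}C_{31}+C_{21}C_{32}C_{13}>0$, so the $b_j$ are affinely independent. Varying the $\alpha_i$ then shows that every matrix near $C^2$ is a test matrix. Both inequalities are therefore strict for $N=C^2$.

Put $a=C_{12}C_{21}$, $b=C_{23}C_{32}$ and $c=C_{31}C_{13}$. The geometric mean of the two strict inequalities reads $(a+b)(b+c)(c+a)<8abc$. This contradicts the inequality of arithmetic and geometric means. □

**Proof of Theorem 0.2** By the prime number theorem for arithmetic progressions, we may take $q=(1-o(1))r$ in 5.2. Then 5.1 and 5.2 give the asymptotic formula, and 5.3 gives $\varepsilon_3$.

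If $\varepsilon>\varepsilon_r$, some $\varepsilon$-flat stochastic matrix of rank $r$ is not small, and so has a Cevian configuration. The derived matrix supplied by 3.6 is again $\varepsilon$-flat. □

**Remark 5.4** The *existence* of an explanation is guaranteed on a larger scale: it suffices that $\varepsilon\le1/(8r)$. This follows from the classical maximal-volume argument.

Let $M$ have $l$ rows, and take $\mathbf 1/l$ as origin. The set $Z=\{z\in W:z_i\le2/l\text{ for all }i\}$ is centrally symmetric. Flatness and the row sums show that two entries of a non-zero column of $M$ have ratio at most $\kappa=(1+\varepsilon)^2/(1-\varepsilon)^2$. Hence
$$V\subset(\kappa-1)Z\subset Z/(2n+1).$$
Let $\Delta\subset Z$ be a simplex of maximal volume, with centroid $c$. All its barycentric coordinates are at most 1 on $Z$, which says that $Z\subset(n+1)c-n\Delta$. By symmetry,
$$Z\subset n\Delta-(n+1)c\subset(2n+1)Z .$$
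Dividing by $2n+1$ gives a sandwiched simplex.

For large $r$ there is thus a range, from about $2r^{-3/2}$ to $1/(8r)$, in which explanations always exist but need not form a connected space.
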